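# The chance and the impact of influential observations in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional influence measure of Zhao, Leng, Li and Wang records how far deleting one observation moves the sample marginal correlations. We ask how much of this influence any other procedure could remove. The data are uncontaminated, standardized and Gaussian, with bounded conditional covariance and $\log n\le p\le n^{O(1)}$. The required error per correlation is $\delta=n^{-\kappa}$, where $0<\kappa<1/2$. Allow $M$ influential observations on average, with $M$ polynomially smaller than $n$. We determine the minimax total influence up to constants, outside constant-factor windows around two thresholds. It has order $1/(M\log n)$ above $M\asymp1/(\delta^2\log n)$. Below that point it has order $p/(M\log^2n)$, unless $M$ is also below order $\sqrt p/(\delta\log n)$, in which case the required accuracy is impossible. Thus, when $p\delta^2$ is small, a constant-factor reduction in the number of influential observations can cost a factor $p/\log n$ in total influence. For variable screening with sparse marginal correlations, we find the exact exponents of the corresponding trade-off, which can jump even when $p$ far exceeds $n$.

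## 1. Introduction

Case deletion judges an observation by comparing the analysis with and without it. Cook [4] made this comparison for least squares coefficients. For regressions with many predictors, Zhao, Leng, Li and Wang [18] made it for marginal correlations, on which variable screening [8] is based. They showed that their high-dimensional influence measure (HIM), multiplied by $n^2$, has a $\chi^2(1)$ limit on clean data, and they proposed to remove the observations it flags. Their motivation was that dimension may raise both the *chance* that an observation is influential and its *impact* when it is.

Later work has treated multiple influential points [1, 19], influence on a selected model [14, 17] and influence in high-dimensional M-estimation [5]. These papers diagnose a given analysis. They leave open how small chance and impact can be made together when we are free to choose the analysis, including any diagnosis and deletion steps within it.

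The closest lower bounds come from algorithmic stability and treat one quantity at a time. On impact, Xu, Caramanis and Mannor [16] showed that sparsity conflicts with uniform stability. Chakraborty, Luo and Barber [3] obtained minimax rates under constraints on the size of the change caused by one observation. On chance, Ullah et al. [15] studied algorithms whose output law moves by at most $M/n$ in total variation under one deletion. For convex empirical risk minimization in dimension $p$, they attained error $\min(M^{-1/2},\sqrt p/M)$. Their lower bounds are $1/M$ in general and $M^{-1/2}$ under a bounded density assumption. The two terms of their upper bound correspond, apart from logarithms, to our two thresholds. Tracing arguments [2, 6] also show that accurate estimates must depend detectably on individual observations. To our knowledge, the joint trade-off between chance and impact has not been determined.

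Our first contribution is an inequality that ties the two together for an arbitrary procedure. It implies that an estimator with too few influential observations to reach the required accuracy from those observations alone must react to them much more strongly.

Our second contribution is a pair of estimators that match the lower bound up to constants, logarithms included, in the Gaussian setting of Section 2. One of them keeps only the largest responses in absolute value. To first order, these are the observations that HIM ranks first for removal.

Our third contribution is the analogous trade-off for screening, with exact polynomial exponents. As an example, let $p=n^2$, let at most $n^{0.7}$ marginal correlations be nonzero, and require those of size at least $n^{-0.4}$ to be retained. Ignore logarithmic factors. Every valid rule then has, at some clean Gaussian model, an average of at least $n^{0.75}$ observations whose deletion changes the selected set. If $n^{0.79}$ such observations are allowed, the minimax number of changed selections, summed over deletions, is $n^{1.41}$. If $n^{0.81}$ are allowed, it is $n^{1.1}$.

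Section 2 defines the problem and gives the results for marginal correlations. Section 3 extends them to screening, and Section 4 concludes. The proofs are in the Appendix.

## 2. Chance and impact

### 2.1. Linear models and the high-dimensional influence measure

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, be i.i.d. observations from a linear model with normal predictors and errors. As in Section 2.3 of [18], every variable has mean zero and variance one. The vector of marginal correlations is $\rho=E(Y_iX_i)$, and
$$X_i=\rho Y_i+U_i,\qquad U_i\sim N(0,\Omega),\qquad \Omega=\Sigma-\rho\rho^\top, \tag{1}$$
where $\Sigma=\operatorname{cov}(X_i)$ and $U_i$ is independent of $Y_i$.

Let $\hat\rho$ be the average of the $Y_iX_i$, and let $\hat\rho^{(k)}$ be the average without observation $k$. The HIM is $\mathcal D_k=p^{-1}\|\hat\rho-\hat\rho^{(k)}\|^2$. Under their conditions, the authors of [18] prove that $n^2\mathcal D_k=Y_k^2+o_p(1)$. Their calculation of its mean gives
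$$\sum_{k=1}^nE\mathcal D_k=\frac{1+\|\rho\|^2/p}{n-1}. \tag{2}$$

### 2.2. Influence for a general estimator

Let $\tilde\rho$ be any measurable function of the data and of an independent random seed. Let $\tilde\rho^{(k)}$ be the output without observation $k$, using the same seed and the same nonrandom tuning constants. The lower bounds use only that $\tilde\rho^{(k)}$ does not depend on observation $k$. They therefore cover procedures that flag and remove observations before estimating.

Define
$$\tilde{\mathcal D}_k=p^{-1}\|\tilde\rho-\tilde\rho^{(k)}\|^2 .$$
Fix a cutoff $c_0\in[0,0.01]$, and call observation $k$ *influential* if $n^2\tilde{\mathcal D}_k>c_0$. The choice $c_0=0$ counts every change. A positive cutoff ignores changes that are small on the scale of [18]. Our results are the same throughout this range of cutoffs. Put
$$N=\sum_{k=1}^nP(n^2\tilde{\mathcal D}_k>c_0),\qquad T=\sum_{k=1}^nE\tilde{\mathcal D}_k .$$
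Thus $N/n$ is the chance that a randomly chosen observation is influential, and $T$ is the total impact.

### 2.3. Theoretical properties

Write $\ell=\log n$. We use the following conditions.

- **(A.1)** The observations are i.i.d. from a nondegenerate joint normal law with zero means and unit variances.
- **(A.2)** $\delta=n^{-\kappa}$ and $\ell\le p\le n^a$, for fixed $\kappa\in(0,1/2)$ and $a>0$.
- **(A.3)** The eigenvalues of $\Omega$ are at most a fixed constant $\lambda_0\ge1$.

Condition (A.3) holds whenever the eigenvalues of $\Sigma$ are at most $\lambda_0$. We also fix $\gamma\in(2\kappa,1)$. The letters $c$ and $C$, and the symbol $\asymp$, involve positive constants that depend only on $\kappa,a,\lambda_0,\gamma$.

The lower bounds are proved on the models $P_\rho$ defined by
$$X_{ij}=\rho_jY_i+(1-\rho_j^2)^{1/2}Z_{ij},\qquad |\rho_j|\le 1/2, \tag{3}$$
where all $Y_i$ and $Z_{ij}$ are independent standard normal. We only need $|\rho_j|\le4\pi\delta$. These models satisfy (A.3). They also satisfy the eigenvalue condition (C.2) of [18], because $\operatorname{tr}\Sigma^2\le p+\|\rho\|^4$. Their correlations shrink with $n$, as in [8], whereas [18] holds each $\rho_j$ fixed.

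The following proposition bounds how quickly any statistic can respond to $\rho$.

**Proposition 1.** *Consider model (3) with $n\ge3$, and a set $A$ of $d$ predictors. Let $F$ and $F^{(1)},\dots,F^{(n)}$ be possibly randomized statistics with values in $[0,1]^A$, where $F^{(k)}$ does not depend on observation $k$. For $\theta\ge0$, put*
$$N_F=\sum_kP(\|F-F^{(k)}\|>\theta),\qquad T_F=\sum_kE\|F-F^{(k)}\|^2,\qquad \Gamma=\sum_{j\in A}\frac{\partial E_\rho F_j}{\partial\rho_j}.$$
*Then, for a universal constant $C$,*
$$|\Gamma|\le C\{N_F\ell\,(d^2+T_F\ell)\}^{1/2}+2n\theta\sqrt d+Cd/n, \tag{4}$$
$$|\Gamma|\le C\{(N_F+1)T_F\ell\,(d+\ell)\}^{1/2}+2n\theta\sqrt d+Cd/n. \tag{5}$$

Inequality (5) is essentially the Cauchy–Schwarz inequality. The main point is (4), in which the product $N_FT_F$ carries no factor $d$.

Let $\mathcal P$ be the class of laws satisfying (A.1) and (A.3). Call $\tilde\rho$ *$\delta$-accurate* if $p^{-1}E\|\tilde\rho-\rho\|^2\le\delta^2$ throughout $\mathcal P$. Define
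$$T^*(M)=\inf\Big\{\sup_{\mathcal P}T:\ \tilde\rho\text{ is }\delta\text{-accurate and }\sup_{\mathcal P}N\le M\Big\},$$
with $\inf\emptyset=\infty$, and put
$$M_0=\frac{\sqrt p}{\delta\ell},\qquad M_1=\frac1{\delta^2\ell}.$$

**Theorem 1.** *Assume (A.2). There are constants $0<c\le1\le C$ such that the following hold for all large $n$.*

1. *If $M\le c\min(M_0,M_1)$, then $T^*(M)=\infty$.*
2. *If $CM_0\le M\le cM_1$, then $T^*(M)\asymp p/(M\ell^2)$.*
3. *If $CM_1\le M\le n^\gamma$, then $T^*(M)\asymp1/(M\ell)$.*

*The lower bound in part 3 holds for every $M>0$.*

The range in part 2 is nonempty when $p\delta^2$ is below a small constant, which requires $p<n$. In that case $T^*$ falls by a factor of order $p/\ell$ between $cM_1$ and $CM_1$. Section 3 gives a jump for $p\gg n$.

### 2.4. Two optimal estimators

**The extreme-response estimator.** For part 3, choose $t$ so that $nP(|Y_1|\ge t)=M$. Put
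$$\mathcal I=\{i:|Y_i|\ge t\},\qquad \check\rho=\frac{\sum_{i\in\mathcal I}Y_iX_i}{\sum_{i\in\mathcal I}Y_i^2}, \tag{6}$$
with $\check\rho=0$ if $\mathcal I$ is empty. Report the projection of $\check\rho$ on $[-1,1]^p$. The value of extreme responses is familiar from selective genotyping [12].

**The polytope estimator.** For part 2, put
$$m=\lceil n^\gamma\rceil,\quad t_0^2=\frac{(1-\gamma)\ell}2,\quad \epsilon=\frac{3\sqrt{\lambda_0}}{t_0^2},\quad r=\frac{20p\epsilon}M,\quad b=\Big\lceil\frac{100r^2}{\delta^2}\Big\rceil .$$
Split the predictors into $\lceil p/b\rceil$ blocks of size at most $b$. For each block $B$, take a $1/2$-net $\mathcal N_B$ of the unit sphere of $\mathbb R^B$ that is closed under negation and has at most $2\cdot5^b$ points.

For $\nu\in\mathcal N_B$, list the ratios $\nu^\top X_{i,B}/Y_i$ over the observations with $|Y_i|\ge t_0$. Take the values of ranks $m+1,\dots,2m$ from the top and those of the same ranks from the bottom. Let $q_\nu$ be the average of these $2m$ values, or zero if the list has fewer than $2m$ entries. Form the polytope
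$$\mathcal C(q)=\{u\in\mathbb R^B:\ \nu^\top u\le q_\nu+r\text{ for all }\nu\in\mathcal N_B\}. \tag{7}$$

The seed supplies a unit-rate Poisson process on $\mathbb R^B\times(0,\infty)$, whose last coordinate is time. Let $R(q)$ be the location of its earliest point in $\mathcal C(q)$, or zero if $\mathcal C(q)$ has no volume. Join the block estimates $R(q)$ and project on $[-1,1]^p$.

Intersecting directional confidence slabs is a device from robust mean estimation [13]. Taking the first point of a shared random sequence is correlated sampling [10, 11]. Applying them to extreme order statistics is what gives the exact logarithmic factor here.

### 2.5. A comparison with the sample correlation

By (2), the sample correlation has $NT\le2+o(1)$. Theorem 1 shows that, at accuracy $\delta$, the worst-case product can be improved by a factor of order $\log n$ and by no more. The improvement is attained by keeping only observations with large $Y_k^2$, which is the leading term of $n^2\mathcal D_k$. This does not contradict the advice in [18], which is aimed at contaminated data.

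Once the allowed number of influential observations falls below $cM_1$, the product must be at least of order $p/\ell^2$. At the lower end of part 2, $T^*(M)/M\asymp\delta^2$. The impact per allowed observation is then of the same order as the entire permitted squared error.

## 3. Extension to variable screening

For $1\le s\le p$, let $\mathcal P_s$ be the class of laws satisfying (A.1) with at most $s$ nonzero marginal correlations. No eigenvalue condition is imposed. A screening rule $\hat S\subseteq\{1,\dots,p\}$ is *valid* if it meets two requirements throughout $\mathcal P_s$:

- Each $j$ with $|\rho_j|\ge\delta$ is selected with probability at least $3/4$.
- On average, at most a quarter of the predictors with $\rho_j=0$ are selected.

These are weak forms of the coverage and false positive criteria used in [18]. Chance and impact are now measured by
$$N=\sum_kP(\hat S\ne\hat S^{(k)}),\qquad H=\sum_kE|\hat S\,\triangle\,\hat S^{(k)}| .$$
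Counts of changed selections are also used as diagnostics in [14, 17].

**Theorem 2.** *Assume (A.2), let $1\le s\le p$, and let $n$ be large.*

1. *For every valid rule there is a law in $\mathcal P_s$ at which*
$$H\ge\frac{cs}{\delta\ell},\qquad N\ge c\min\Big(\frac{\sqrt s}{\delta\ell},M_1\Big),$$
*and at which either $N\ge cM_1$ or $NH\ge cs^2/(\delta\ell)^2$.*

2. *For every integer $1\le G\le s$ there is a valid randomized rule such that, throughout $\mathcal P_s$,*
$$N\le C\min\Big(\frac{\sqrt{Gs}}{\delta\sqrt\ell},\frac1{\delta^2}\Big),\qquad H\le\frac{Cs^{3/2}}{\delta\sqrt{G\ell}} .$$
*With probability at least $1-1/n$, it selects every $j$ with $|\rho_j|\ge\delta$ and no $j$ with $\rho_j=0$.*

Part 1 needs validity only on the models (3) in $\mathcal P_s$. There the regression coefficient is $\beta=\Omega^{-1}\rho/(1+\rho^\top\Omega^{-1}\rho)$, which has the same support as $\rho$. The bound therefore does not arise from a disagreement between marginal and joint relevance.

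Let $H^*(M)$ be the infimum of $\sup_{\mathcal P_s}H$ over valid rules with $\sup_{\mathcal P_s}N\le M$.

**Corollary 1.** *Assume (A.2). Let $s=\lceil n^\alpha\rceil\le p$ and $M=n^\mu$, with $\alpha,\mu>0$ fixed. For large $n$,*
$$H^*(M)=\begin{cases}\infty,&\mu<\min(\kappa+\alpha/2,\,2\kappa),\\[2pt] n^{\max\{2(\alpha+\kappa)-\mu,\ \alpha+\kappa\}+o(1)},&\kappa+\alpha/2<\mu<2\kappa,\\[2pt] n^{\alpha+\kappa+o(1)},&\mu>2\kappa.\end{cases}$$

If $\kappa<\alpha<2\kappa$, the exponent drops from $2\alpha$ to $\alpha+\kappa$ as $\mu$ crosses $2\kappa$. The example in Section 1 has $\kappa=0.4$ and $\alpha=0.7$.

## 4. Conclusion

Diagnosis can remove influence caused by contamination, but accuracy itself requires a certain amount of influence on clean data. Theorems 1 and 2 quantify that amount and show that it can depend abruptly on how many observations are allowed to carry it.

The results have several limits. The lower bounds hold at least favorable models, and a rule may be much more stable at a particular law. Both chance and impact are expectations, so influential observations may occur in rare, large batches. Theorem 1 is not claimed for cutoffs as large as the usual $\chi^2(1)$ critical values. The randomized procedures may take time exponential in the block size. Finding efficient versions, and closing the logarithmic gaps in Theorem 2, remain open.

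## Appendix

The lower bounds start from the score identity used in [2, 6], which expresses $\Gamma$ through the inner products of each observation's score with its deletion effect. Lemma 1 shows that these inner products cannot all be large. The reason is that the scores of different observations are nearly orthogonal, the same feature that makes the cross terms of HIM negligible in [18].

We use Chernoff's binomial bounds and three standard facts.

- The unit sphere of $\mathbb R^d$ has a $1/2$-net with at most $5^d$ points. For any $1/2$-net, $\|w\|\le2\max_\nu\nu^\top w$ for vectors and $\|D\|\le2\max_\nu\|D\nu\|$ for matrices.
- A centered $L$-Lipschitz function $f$ of a standard normal vector satisfies $P(|f|>x)\le2e^{-x^2/(2L^2)}$.
- For convex bodies and $0\le\lambda\le1$, $\operatorname{vol}(\lambda\mathcal C+(1-\lambda)\mathcal C')\ge\operatorname{vol}(\mathcal C)^\lambda\operatorname{vol}(\mathcal C')^{1-\lambda}$ (Brunn–Minkowski).

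Throughout, $E_k$ integrates over observation $k$ only.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent. Let $W_k\in\mathbb R^d$ be a function of $\xi_k$ with $E\exp\{(u^\top W_k)^2/K^2\}\le2$ for every unit vector $u$. Let $F\in\mathbb R^d$ be a function of $\xi_1,\dots,\xi_n$ with $\|F\|^2\le d$, and put $\Delta_k=F-E_kF$. Then*
$$\sum_kE(W_k^\top\Delta_k)^2\le4K^2\Big\{5d^2+\log(8n)\sum_kE\|\Delta_k\|^2\Big\}.$$

*Proof.* Use the Hoeffding decomposition [7],
$$F=\sum_{J\subseteq\{1,\dots,n\}}F_J,\qquad F_J=\prod_{k\in J}(\mathrm{Id}-E_k)\prod_{k\notin J}E_k\,F .$$
The term $F_J$ depends only on the variables in $J$. It satisfies $E_lF_J=0$ for $l\in J$, and $\|F_J\|^2\le4^{|J|}d$. Also,
$$\Delta_k=\sum_{J\ni k}F_J,\qquad\sum_JE\|F_J\|^2\le d,\qquad\sum_J|J|\,E\|F_J\|^2=\sum_kE\|\Delta_k\|^2 .$$

If $J\ne J'$ both contain $k$, then some $l\ne k$ belongs to exactly one of them. Integrating over $\xi_l$ shows that $W_k^\top F_J$ and $W_k^\top F_{J'}$ are orthogonal. Let $4K^2V_J$ be the largest eigenvalue of $\sum_{k\in J}W_kW_k^\top$. Then
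$$\sum_kE(W_k^\top\Delta_k)^2=\sum_JE\sum_{k\in J}(W_k^\top F_J)^2\le4K^2\sum_JE(V_J\|F_J\|^2).$$

The net bound gives $V_J\le\max_\nu\sum_{k\in J}(\nu^\top W_k)^2/K^2$. By independence, $Ee^{V_J}\le5^d2^{|J|}$. With $a_J=d\log5+|J|\log(8n)$, it follows that
$$E(V_J-a_J)_+\le Ee^{V_J-a_J}\le(4n)^{-|J|}. \tag{8}$$
Hence $E(V_J\|F_J\|^2)\le a_JE\|F_J\|^2+dn^{-|J|}$. Sum over $J$, using $\sum_Jn^{-|J|}\le e$ and $d^2\log5+ed\le5d^2$. ∎

### Proof of Proposition 1

*Step 1: the score.* Put $\sigma_j^2=1-\rho_j^2$. The score of observation $k$ for $(\rho_j)_{j\in A}$ has coordinates
$$S_{kj}=\frac{Y_kZ_{kj}}{\sigma_j}-\frac{\rho_j(Z_{kj}^2-1)}{\sigma_j^2}.$$
Since $F$ is bounded, differentiation under the integral gives $\Gamma=\sum_kE(F^\top S_k)$.

Let $L=4\sqrt\ell$ and $g(z)=\min(z^2,L^2)$, and define
$$W_{kj}=\frac{Y_k1\{|Y_k|\le L\}Z_{kj}}{\sigma_j}-\frac{\rho_j\{g(Z_{kj})-Eg(Z_{kj})\}}{\sigma_j^2}.$$
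The vectors $S_k-W_k$ are independent and centered. Each coordinate has second moment at most $CE(Z^41\{|Z|>L\})\le Cn^{-4}$, where $Z\sim N(0,1)$. Therefore
$$\Big|\Gamma-\sum_kE(F^\top W_k)\Big|\le\sqrt d\,(Cdn^{-3})^{1/2}\le Cd/n .$$

Given $Y_k$, and for a unit vector $u$, the variable $u^\top W_k$ is a centered $3L$-Lipschitz function of $Z_k$. Thus $W_k$ satisfies the assumption of Lemma 1 with $K^2=C\ell$. In particular, $E(u^\top W_k)^2\le K^2$. Direct calculation also gives $E\|W_k\|^2\le4d$.

*Step 2: deletion.* Put $v_k=F-F^{(k)}$ and $I_k=1\{\|v_k\|>\theta\}$. Because $W_k$ is centered and independent of $F^{(k)}$, we have $E(F^\top W_k)=E(v_k^\top W_k)$. The event $I_k=0$ contributes at most $2\theta\sqrt d$ in absolute value. It remains to bound
$$\Gamma'=\sum_kE(I_kv_k^\top W_k).$$

*Step 3: inequality (4).* Write $v_k=\Delta_k+E_kv_k$, where $\Delta_k=F-E_kF$. Both terms have mean squared norm at most $E\|v_k\|^2$. The second is independent of $W_k$, so $E(W_k^\top E_kv_k)^2\le K^2E\|v_k\|^2$. Apply Lemma 1 to the first term, conditionally on the seed. The Cauchy–Schwarz inequality then gives
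$$\Gamma'^2\le N_F\sum_kE(W_k^\top v_k)^2\le CN_F\ell\,(d^2+T_F\ell).$$

*Step 4: inequality (5).* Taking $J=\{k\}$ in (8) yields
$$\sum_kE(I_k\|W_k\|^2)\le4K^2\big[\{d\log5+\log(8n)\}N_F+1/4\big].$$
Combine this with $\Gamma'^2\le T_F\sum_kE(I_k\|W_k\|^2)$. ∎

The next lemma controls the polytope estimator on one block. Call $z\in\mathbb R^B$ a *center* of $q$ if $|q_\nu-\nu^\top z|\le r/2$ for every $\nu\in\mathcal N_B$.

**Lemma 2.** *If $q$ has center $z$, then $\|R(q)-z\|\le3r$. To every $q$ that has a center one can assign weights $w_\nu(q)\ge0$, with $\sum_\nu w_\nu(q)\le2|B|/r$, so that any two such vectors satisfy*
$$P\{R(q)\ne R(q')\}\le\sum_\nu\{w_\nu(q)+w_\nu(q')\}\,|q_\nu-q'_\nu| .$$

*Proof.* Each slack $q_\nu+r-\nu^\top z$ lies in $[r/2,3r/2]$. Hence $\mathcal C(q)$ contains the ball of radius $r/2$ about $z$ and lies in the ball of radius $3r$.

The function $V(q)=\log\operatorname{vol}\mathcal C(q)$ is nondecreasing in each coordinate. It is concave by the Brunn–Minkowski inequality, and it is finite near any vector that has a center. Let $w(q)$ be its supergradient of least norm, which is a measurable choice. Monotonicity gives $w_\nu(q)\ge0$.

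For small $h>0$, the set $\mathcal C(q-h\mathbf 1)$ contains $z+(1-2h/r)(\mathcal C(q)-z)$. Thus
$$|B|\log(1-2h/r)\le V(q-h\mathbf 1)-V(q)\le-h\sum_\nu w_\nu(q).$$
Dividing by $h$ and letting $h\downarrow0$ gives the bound on the weights.

The outputs differ only if the earliest point in $\mathcal C(q)\cup\mathcal C(q')$ misses one of the two sets. This point is uniform on the union. The union lies in $\mathcal C(q\vee q')$, where the maximum is coordinatewise. So the probability of missing $\mathcal C(q)$ is at most
$$1-e^{V(q)-V(q\vee q')}\le V(q\vee q')-V(q)\le\sum_\nu w_\nu(q)|q_\nu-q'_\nu| .$$
Add the same bound with $q$ and $q'$ exchanged. ∎

### Proof of Theorem 1

*Step 1: the lower bounds.* Let $\tilde\rho$ be $\delta$-accurate and put $h=4\pi\delta$. Let $F$ and $F^{(k)}$ be the projections of $\tilde\rho/h$ and $\tilde\rho^{(k)}/h$ on $[0,1]^p$. Consider model (3) with $\rho=hx$, where $x\in[0,1]^p$. Accuracy gives $\|E_\rho F-x\|^2\le p/(16\pi^2)$.

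As in the proof of the van Trees inequality [9], give the $x_j$ independent densities $f(y)=2\sin^2(\pi y)$. This density vanishes at both endpoints and has Fisher information $4\pi^2$. Writing $E_x$ for the prior mean and integrating by parts,
$$|E_x(h\Gamma-p)|=\Big|E_x\sum_j(E_\rho F_j-x_j)\frac{f'(x_j)}{f(x_j)}\Big|\le\Big(\frac p{16\pi^2}\cdot4\pi^2p\Big)^{1/2}=\frac p2 .$$
Hence $\Gamma\ge p/(2h)$ at some $\rho$. Fix this $\rho$.

Apply Proposition 1 with $d=p$ and $\theta=\sqrt p/(10nh)$. Then $2n\theta\sqrt p=p/(5h)$. Since $c_0\le0.01$, we have $N_F\le N$. Also,
$$T_F\le pT/h^2,\qquad T_F\le pN+n\theta^2\le p(N+1). \tag{9}$$
For large $n$, inequality (4) gives
$$p^2/\delta^2\le CN\ell\,(p^2+T_F\ell).$$

If $N\le cM_1$ with $c$ small, the first term on the right can be absorbed into the left. This leaves $NT_F\ge cp^2/(\delta\ell)^2$. By (9),
$$NT\ge cp/\ell^2\qquad\text{and}\qquad N(N+1)\ge cM_0^2 .$$
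Since $M_0\to\infty$, this proves part 1 and the lower bound in part 2.

In all cases $N\ge1$ for large $n$. Since $p\ge\ell$, inequalities (5) and (9) now give $NT\ge c/\ell$. This proves the lower bound in part 3 for every $M$.

*Step 2: the upper bound in part 3.* Consider (6) with $M_1\le M\le n^\gamma$. For large $n$, the normal tail estimate gives $t^2\ge(1-\gamma)\ell$. Deleting an observation outside $\mathcal I$ changes nothing, so $N\le E|\mathcal I|=M$.

The event $\mathcal E=\{|\mathcal I|\ge M/2+1\}$ fails with probability at most $e^{-cM}$. Put
$$Q=\sum_{i\in\mathcal I}Y_i^2,\qquad\tau^2=\frac2{Mt^2}.$$
Condition on responses for which $\mathcal E$ holds. By (1), each of $\check\rho_j-\rho_j$ and $\check\rho_j^{(k)}-\rho_j$ is centered normal with variance at most $\tau^2$. For $k\in\mathcal I$, their difference has variance
$$\Omega_{jj}\Big(\frac1{Q-Y_k^2}-\frac1Q\Big)\le\frac{\tau^2Y_k^2}Q .$$
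Therefore, on $\mathcal E$,
$$\sum_kE\{(\check\rho_j-\check\rho_j^{(k)})^2\mid Y_1,\dots,Y_n\}\le\tau^2 . \tag{10}$$

After projection, the mean squared error per coordinate is at most $\tau^2+4e^{-cM}$. This is at most $\delta^2$ when $M\ge CM_1$. Moreover, $T\le\tau^2+4ne^{-cM}\le C/(M\ell)$. This step did not use (A.3).

*Step 3: the upper bound in part 2.* In this range $p\le\delta^{-2}$ and $M\le m$. Since $\epsilon\asymp1/\ell$, the condition $M\ge CM_0$ with $C$ large gives $r\le\delta\sqrt p/10$, and hence $b\le p$. Put $\eta=\delta\sqrt b/2$, so that $\delta/2\le\eta\le1/2$.

*Step 3.1: the order statistics.* Fix a block $B$ and $\nu\in\mathcal N_B$. By (1), the listed ratios have the form $\nu^\top\rho_B+\sigma_\nu\zeta_i$. Here $0<\sigma_\nu^2\le\lambda_0$ and $\zeta_i=Z_i/Y_i$, with $Z_i$ standard normal and independent of $Y_i$. With $\bar\Phi$ the standard normal tail, define
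$$\Psi(x)=P(|Y_i|\ge t_0,\ \zeta_i>x)=E\big[1\{|Y_i|\ge t_0\}\,\bar\Phi(x|Y_i|)\big].$$
The inequality $-\bar\Phi'(z)\ge z\bar\Phi(z)$ gives
$$-(\log\Psi)'(x)\ge t_0^2\qquad(x\ge1). \tag{11}$$
Also, $n\Psi(1)=n\bar\Phi(t_0)^2=n^{(1+\gamma)/2+o(1)}\ge4m$ for large $n$.

Let $\zeta_{[i]}$ be the $i$th largest listed value of $\zeta$. Call a sample of size $n$ or $n-1$ *regular* if, for all blocks, all $\nu$ and all $m\le i\le2m+1$, this value exists and
$$|n\Psi(\zeta_{[i]})-i|\le\eta i .$$

In a sample of size $n'\in\{n-1,n\}$, the number of listed values above the point where $n\Psi=(1\pm\eta)i$ is binomial with mean $(1\pm\eta)in'/n$. Since $n\eta\to\infty$, each requirement fails with probability at most $2e^{-c\eta^2m}$. There are at most $2p5^b(m+2)$ requirements, and $\eta^2m\ge bn^{\gamma-2\kappa}/4$. Hence the full sample and all $n$ reduced samples are regular, except with probability at most $\exp(-cn^{\gamma-2\kappa})$.

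In a regular sample, all these order statistics are at least 1. By (11),
$$\sigma_\nu(\zeta_{[m]}-\zeta_{[2m+1]})\le\frac{\sqrt{\lambda_0}\log8}{t_0^2}\le\epsilon . \tag{12}$$
The bottom values for $\nu$ are the negatives of the top values for $-\nu$. Pairing equal ranks and using (11) again,
$$|q_\nu-\nu^\top\rho_B|\le\frac{\sqrt{\lambda_0}}{t_0^2}\log\frac{1+\eta}{1-\eta}\le\eta\epsilon . \tag{13}$$

*Step 3.2: deletion and insertion.* Suppose the full sample is regular. The sum of the values of top ranks $m+1,\dots,2m$ changes only when one of the top $2m$ values is deleted. By (12), it then changes by at most $\epsilon$. The same holds at the bottom, so
$$\sum_k|q_\nu-q_\nu^{(k)}|\le2\epsilon,\qquad\max_k|q_\nu-q_\nu^{(k)}|\le\epsilon/m . \tag{14}$$

Suppose instead that the sample without $k$ is regular. Inserting observation $k$ changes the top sum only if its value is listed and exceeds the current value of rank $2m$. This has conditional probability at most $3m/n$, and by (12) the change is at most $\epsilon$. Including the bottom sum gives
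$$E_k|q_\nu-q_\nu^{(k)}|\le3\epsilon/n . \tag{15}$$

*Step 3.3: centers and accuracy.* If $b\ge2$, then $b\le200r^2/\delta^2$, so $\eta\epsilon\le r/2$ for large $n$. By (13), $\rho_B$ is a center for every regular sample. By Lemma 2, the squared error on such a sample is at most $(2p/b)\,9r^2\le p\delta^2/4$.

If $b=1$, then $\mathcal N_B=\{1,-1\}$ and $q_{-1}=-q_1$, so $q_1$ is always a center of $q$. When the full sample is regular, $q_1$ is also a center of every $q^{(k)}$, by (14) and $\epsilon/m\le r/2$. Since $r\le\delta/10$, the error in each coordinate is then at most $3r+\eta\epsilon\le\delta/2$.

Irregular samples have negligible probability and the output is bounded. The estimator is therefore $\delta$-accurate in both cases. When all samples are regular, $q$ and $q^{(k)}$ share a center, so one deletion moves each block by at most $6r$.

*Step 3.4: chance and impact.* Count the pairs $(k,B)$ for which deleting $k$ changes the estimate on block $B$, on the event that all samples are regular. Apply Lemma 2 conditionally on the data.

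For the terms with $w_\nu(q)$, sum over $k$ using (14). For the terms with $w_\nu(q^{(k)})$, keep only the requirement that the sample without $k$ is regular. That event and these weights do not depend on observation $k$, so (15) applies. The expected number of pairs is thus at most
$$\sum_B\frac{2|B|}r(2\epsilon+3\epsilon)=\frac{10p\epsilon}r=\frac M2 .$$
Adding the irregular samples gives $N\le M$ and
$$T\le\frac{36r^2}p\cdot\frac M2+4n\exp(-cn^{\gamma-2\kappa})\le\frac{Cp}{M\ell^2}.$$
∎

The screening rule uses the following form of the sine-squared rounding of [11], with the coupling of [10].

**Lemma 3.** *For a finite set $B$ there is a random map $\mathcal R:[0,1]^B\to\{0,1\}^B$ such that $\mathcal R_j(x)=x_j$ whenever $x_j\in\{0,1\}$, and*
$$P\{\mathcal R(x)\ne\mathcal R(y)\}\le\pi\|x-y\| .$$

*Proof.* Let $\mu_x$ be the product of Bernoulli laws with means $\sin^2(\pi x_j/2)$. The Hellinger affinity of $\mu_x$ and $\mu_y$ is
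$$\prod_j\cos\{\pi(x_j-y_j)/2\}\ge1-\pi^2\|x-y\|^2/8 .$$
Their total variation distance $v$ is therefore at most $\pi\|x-y\|/2$.

Draw independent uniform pairs $(z_i,u_i)$ from $\{0,1\}^B\times(0,1)$. Let $\mathcal R(x)$ be the first $z_i$ with $u_i\le\mu_x(z_i)$. It lies in the support of $\mu_x$, which gives the first claim. The first pair accepted for either $x$ or $y$ is accepted for both with probability $(1-v)/(1+v)\ge1-2v$. ∎

### Proof of Theorem 2

*Step 1: a least favorable model.* Put $\psi_j(\rho)=P_\rho(j\in\hat S)$. Choose a set $A$ of size $s$ uniformly at random. Draw its correlations independently and uniformly from $[0,\delta]$, and set the others to zero. Then choose $j$ uniformly from $A$. Integrating over $\rho_j$ gives
$$E\frac{\partial\psi_j}{\partial\rho_j}=\delta^{-1}E\{\psi_j|_{\rho_j=\delta}-\psi_j|_{\rho_j=0}\}.$$

The first term in braces is at least $3/4$. Given the vector obtained by setting $\rho_j=0$, the index $j$ is uniform over its $p-s+1$ zero coordinates. The second term therefore has mean at most $1/4$. Hence there are $A$, and $\rho$ supported on $A$, such that
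$$\sum_{j\in A}\frac{\partial\psi_j}{\partial\rho_j}\ge\frac s{2\delta}. \tag{16}$$

*Step 2: part 1.* Apply (4) at this model with $\theta=0$ and $F_j=1\{j\in\hat S\}$ for $j\in A$. Here $N_F\le N$ and $T_F\le\min(H,sN)$, so
$$s^2/\delta^2\le CN\ell\,\{s^2+\ell\min(H,sN)\}.$$
Thus either $N\ge cM_1$, or both $NH\ge cs^2/(\delta\ell)^2$ and $N\ge c\sqrt s/(\delta\ell)$.

Next apply (4) to each coordinate separately. For coordinate $j$, both $N_F$ and $T_F$ equal $H_j=\sum_kP(j\in\hat S\triangle\hat S^{(k)})$. This gives $|\partial\psi_j/\partial\rho_j|\le C(1+H_j\ell)$. Summing and using (16), we obtain $s/(2\delta)\le C(s+H\ell)$. Since $\delta\to0$, it follows that $H\ge cs/(\delta\ell)$.

*Step 3: the rule in part 2.* Compute (6) with $M=C_1\delta^{-2}$, where $C_1$ is a large constant, and put
$$x_j=\min\{1,(3|\check\rho_j|/\delta-1)_+\}.$$
Using the seed, assign the predictors independently and uniformly to $G$ groups. Apply Lemma 3 within each group, and select the predictors that are rounded to 1. Only observations in $\mathcal I$ can change the output, so $N\le C_1\delta^{-2}$.

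Let $\mathcal E'$ be the event that $\mathcal E$ holds and that all $\check\rho_j$ and $\check\rho_j^{(k)}$ lie within $\delta/3$ of $\rho_j$. By Step 2 of the proof of Theorem 1, and since $p\le n^a$, a large enough $C_1$ gives
$$P(\mathcal E'^c)\le e^{-cM}+2(n+1)p\,e^{-\delta^2/(18\tau^2)}\le\frac1{np}.$$
On $\mathcal E'$ we have $x_j=1$ when $|\rho_j|\ge\delta$, and $x_j=x_j^{(k)}=0$ when $\rho_j=0$. This proves the selection guarantee and validity.

*Step 4: chance and impact.* Let $A$ be the support of $\rho$, and put $d_k=\|x-x^{(k)}\|$. On $\mathcal E'$,
$$d_k^2\le9\delta^{-2}\sum_{j\in A}(\check\rho_j-\check\rho_j^{(k)})^2 .$$
Also $d_k=0$ for $k\notin\mathcal I$. The Cauchy–Schwarz inequality and (10) give
$$E\Big(1_{\mathcal E'}\sum_kd_k\Big)\le\sqrt M\cdot\frac{3\sqrt s\,\tau}\delta\le\frac{C\sqrt s}{\delta\sqrt\ell}. \tag{17}$$

Let $s_g$ be the number of elements of $A$ in group $g$. Let $d_{kg}$ be the distance between $x$ and $x^{(k)}$ within that group. Conditionally on the groups and on data in $\mathcal E'$, Lemma 3 gives
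$$P(\hat S\ne\hat S^{(k)})\le\pi\sum_gd_{kg}\le\pi\sqrt G\,d_k,$$
$$E|\hat S\triangle\hat S^{(k)}|\le\pi\sum_gs_gd_{kg}\le\pi\Big(\sum_gs_g^2\Big)^{1/2}d_k .$$
The groups are independent of the data, and $E\sum_gs_g^2\le s+s^2/G\le2s^2/G$. Sum over $k$ and apply (17). The complement of $\mathcal E'$ adds at most 1 to each of $N$ and $H$, and the stated bounds follow. ∎

### Proof of Corollary 1

The lower bounds follow from part 1 of Theorem 2, since $M<cM_1$ for large $n$ when $\mu<2\kappa$. For $\kappa+\alpha/2<\mu<2\kappa$, use part 2 with $G=\min(s,\lfloor M^2\delta^2/s\rfloor)$. This gives $N\le M$ and $H\le C\max\{s/\delta,\ s^2/(M\delta^2)\}$. For $\mu>2\kappa$, use $G=s$. ∎

## References

1. Barry, A., Bhagwat, N., Misic, B., Poline, J.-B. and Greenwood, C. M. T. (2021). An algorithm-based multiple detection influence measure for high dimensional regression using expectile. arXiv:2105.12286.
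2. Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.
3. Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
4. Cook, R. D. (1977). Detection of influential observation in linear regression. *Technometrics* **19** 15–18.
5. Cui, H. (2026). Influence diagnostics in high-dimensional M-estimation: Precise asymptotics. arXiv:2607.09250.
6. Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *Proc. FOCS*.
7. Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.
8. Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* **70** 849–911.
9. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.
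10. Holenstein, T. (2009). Parallel repetition: Simplification and the no-signaling case. *Theory Comput.* **5** 141–172.
11. Kindler, G., O'Donnell, R., Rao, A. and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. *Proc. FOCS*.
12. Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics* **121** 185–199.
13. Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* **175** 957–973.
14. Rajaratnam, B., Roberts, S., Sparks, D. and Yu, H. (2019). Influence diagnostics for high-dimensional lasso regression. *J. Comput. Graph. Statist.* **28** 877–890.
15. Ullah, E., Mai, T., Rao, A., Rossi, R. and Arora, R. (2021). Machine unlearning via algorithmic stability. *Proc. COLT*. arXiv:2102.13179.
16. Xu, H., Caramanis, C. and Mannor, S. (2012). Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Trans. Pattern Anal. Mach. Intell.* **34** 187–193.
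17. Zhang, D., Asgharian, M. and Lindquist, M. A. (2024). Detection of multiple influential observations on model selection. arXiv:2412.02945.
18. Zhao, J., Leng, C., Li, L. and Wang, H. (2013). High-dimensional influence measure. *Ann. Statist.* **41** 2639–2667.
19. Zhao, J., Liu, C., Niu, L. and Leng, C. (2019). Multiple influential point detection in high dimensional regression spaces. *J. R. Stat. Soc. B* **81** 385–408.
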